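\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cl}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mar}{mar}

\title{Proximity of Almost Consistent Sparse Vectors:\\[1mm]
An Exact Law from 1-bit to High-Resolution\\[1mm] Quantized Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with the exact asymptotic constant, how far apart two $K$-sparse unit vectors of $\R^N$ can be when their $M$ quantized Gaussian measurements differ in at most $r$ places. The result holds without dithering, at 1 bit as well as for Lloyd-Max quantizers of fixed or growing resolution. It replaces the 1-bit upper bound of Jacques, Degraux and De Vleeschouwer, and the later bounds with unspecified constants, by a limit theorem. The limit is the value of an entropy-constrained optimization problem. With $b$ bits per measurement, it has a phase transition when $2^bM$ reaches $N$ on a logarithmic scale. Above the transition it is given by a scalar equation. Below it, the value predicted by counting pairs of vectors is strictly too large.
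\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantization sends many signals to the same compressive observation, and corrupted measurements make still more signals indistinguishable. For a sensing matrix $\bs\Phi\in\R^{M\times N}$ and a scalar quantizer $\cl Q$, let $d(\bs a,\bs b)$ be the number of components in which $\cl Q[\bs\Phi\bs a]$ and $\cl Q[\bs\Phi\bs b]$ differ. The remaining ambiguity is measured by
$$
D_r:=\sup\{\|\bs a-\bs b\|:\ \bs a,\bs b\in\Sigma_K^*,\ d(\bs a,\bs b)\le r\},
$$
where $\Sigma_K^*$ is the set of $K$-sparse unit vectors. If $r$ measurements can be altered, the worst-case error of the best decoder lies between $D_{2r}/2$ and $D_{2r}$. For Gaussian matrices, two lines of work have provided upper bounds on $D_r$.

First, Jacques, Laska, Boufounos and Baraniuk \cite{JLBB} bounded $D_0$ for 1-bit measurements. Jacques, Degraux and De Vleeschouwer \cite[Theorem 1]{JDD} extended the bound to $r>0$ in support of their \emph{quantized iterative hard thresholding} (QIHT) algorithm. They obtained $D_r=O((K+r)\log(MN)/M)$. An analogue for dithered uniform quantizers is proved in \cite{J16}.

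Second, the local binary embeddings of Oymak and Recht \cite{OR} remove the logarithm multiplying $r$ and give $D_r=O((r+K\log(eMN/K^2))/M)$. Chen and Yuan \cite{CY} prove such embeddings for multi-bit quantizers. Iterative algorithms reach these rates up to logarithmic factors \cite{MM,CY}. The lower bound used for comparison in this literature is $\Omega(K/(2^bM))$ for $b$ bits \cite{JLBB,CY}; see \cite{CMY} for a recent account. It holds for every matrix, but it does not match the upper bounds. To our knowledge, the first-order behavior of $D_r$ in compressed sensing has not been determined, even for $b=1$ and $r=0$.

This work determines that behavior. Theorem~\ref{thm:main} states that $D_r$, suitably normalized, converges in probability to the value of a variational problem. The quantizer enters through a single number. For a fixed quantizer and $M\le N$, the theorem covers all scalings with $K\to\infty$ and $r+K\log(eN/K)=o(M)$.

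Several ideas in the proof come from other fields. Entropy constraints on marginals describe the perceptron versions of the generalized random energy model \cite{BK,KS}. Our block construction is that of sparse regression codes, whose analysis also needs a refined second moment method \cite{VT}. Combining a weak second moment bound with concentration goes back to Frieze \cite{Frieze}. The removal of the last inconsistencies is inspired by the multi-stage procedure of Kim and Roche \cite{KR}.

\paragraph*{Conventions} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts non-zero entries, and $\chi_E$ is the indicator of $E$. We always take $\bs\Phi\sim\cl N^{M\times N}(0,1)$. Its rows are $\bs g_1,\dots,\bs g_M$, and $\bs g$ is a generic row. The standard Gaussian measure is $\gamma$ in any dimension, and $\phi$ is its density on $\R$. We put $J(y)=y\log y-y+1$, with $J(0)=1$. For $r,H\ge0$, we denote by $\Lambda_0(r,H)$ the unique $\lambda\ge r$ such that
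$$
\lambda J(r/\lambda)=\lambda-r-r\log(\lambda/r)=H .
$$
Thus $\Lambda_0(0,H)=H$ and $\Lambda_0(r,0)=r$. The inequality $e^y\ge1+y+y^2/2$ for $y\geq 0$ gives $\Lambda_0(r,H)\le r+\sqrt{2rH}+H$. ``With high probability'' (w.h.p.) means with probability tending to 1.

\section{1-bit Consistency Framework}
\label{sec:onebit}

Let $\cl Q=\sign$, $0<\delta<1$ and $0<\eta<1$. Theorem 1 of \cite{JDD} states that, for $r\le M/2$, one has $D_r\le\delta$ with probability at least $1-\eta$ if
\begin{equation}
\label{eq:old}
M-r\ge\tfrac2\delta\big(2K\log N+r\log M+4K\log\tfrac{17}{\delta}+\log\tfrac{2e}{\eta}\big).
\end{equation}
Since constants are our subject, we must point out that the prefactor 2, inherited from \cite{JLBB}, has to be enlarged. For $r=0$ and $M\to\infty$, \eqref{eq:old} gives a failure probability $O(e^{-M\delta/2})$. But a single pair at angle $\theta$ is consistent with probability $(1-\theta/\pi)^M$, which is larger when $\delta$ is small and $\theta$ is close to $\delta$.

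The next bound has a valid constant and no term $r\log M$. Its order of magnitude is known from \cite{OR}. Its proof counts vertices, as in the sampling-and-discarding method \cite{CG}.

\begin{proposition}
\label{prop:finite}
Let $\cl Q=\sign$ and $H=2K\log(e^2MN/K^2)+\log(4/\eta)$, with $M\geq 2K$. If
$$
M-2K\ \ge\ \tfrac\pi\delta\,\Lambda_0(r,H),
$$
then $D_r\le\delta$ with probability at least $1-\eta$.
\end{proposition}

\begin{proof}
Almost surely, each choice of $K$ columns and $K-1$ rows determines exactly two unit vectors supported on these columns and orthogonal to these rows. Call them vertices. There are at most $4\binom NK^2\binom M{K-1}^2\le\eta e^H$ pairs of vertices. Condition on the rows defining one pair. If its angle exceeds $\delta$, the other rows separate it strictly and independently, each with probability at least $\delta/\pi$. By the Chernoff bound, the probability that at most $r$ of them do so is at most $e^{-H}$. Hence, with probability at least $1-\eta$, any two vertices strictly separated by at most $r$ rows have scalar product at least $\cos\delta$.

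Let $d(\bs a,\bs b)\le r$, and fix $K$ columns containing the support of $\bs a$. The vectors $\bs z$ supported on them with $\sign(\scp{\bs g_i}{\bs a})\scp{\bs g_i}{\bs z}\ge0$ for all $i$ form a pointed polyhedral cone. So $\bs a=\sum_k s_k\bs a_k$, where the $\bs a_k$ are vertices in this cone, $s_k\ge0$ and $\sum_ks_k\ge\|\bs a\|=1$. Write likewise $\bs b=\sum_ls'_l\bs b_l$. A row strictly separating $\bs a_k$ from $\bs b_l$ is counted in $d(\bs a,\bs b)$. Therefore $\scp{\bs a_k}{\bs b_l}\ge\cos\delta>0$ for all $k,l$, and $\scp{\bs a}{\bs b}\ge\cos\delta$.
\end{proof}

This proof multiplies a number of pairs by the probability that one pair is almost consistent. We will see that, when $M$ is much smaller than $N$, even a sharp count of the nearby pairs gives the wrong constant.

\section{Quantized Sensing Model}
\label{sec:model}

Let $\cl Q$ have finite thresholds $\tau_1<\dots<\tau_L$ and take distinct values on the $L+1$ bins they define. The side to which a threshold is assigned plays no role. We define the \emph{crossing rate}
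$$
\kappa:=\frac1\pi\sum_{j=1}^Le^{-\tau_j^2/2}.
$$
A family of quantizers is \emph{regular} if there is a $c_0>0$ such that all its members satisfy
\begin{equation}
\label{eq:regular}
\kappa\ge c_0L,\qquad \tau_{j+1}-\tau_j\ge c_0/L,\qquad|\tau_j|\le L/c_0 .
\end{equation}
Any fixed quantizer is regular. So is the family used in \cite{JDD}.

\begin{proposition}
\label{prop:lloyd}
The optimal $b$-bit Gaussian (Lloyd-Max) quantizers $\cl Q_b$, $b\ge1$, form a regular family. Their crossing rates satisfy $\kappa_1=1/\pi$ and $\kappa_b\sim2^b/(2\pi)$ as $b\to\infty$.
\end{proposition}

\begin{proof}
The quantizer $\cl Q_b$ is unique, hence symmetric, and the empirical distribution of its levels converges weakly to $\cl N(0,3)$ \cite[Sections 5 and 7]{GL}. The same limit holds for the $L=2^b-1$ thresholds, which interlace with the levels. Hence $\kappa_b/L\to1/(2\pi)$.

Let $0=t_0<t_1<\cdots$ be the non-negative thresholds. Let $d_i$ be the common distance from $t_i$ to its two neighboring levels, so that $t_i-t_{i-1}=d_{i-1}+d_i$. Each level is the centroid of its bin, and $\phi$ decreases on $\R_+$. This gives $d_{i-1}\le d_i$ and $\phi(t_i)d_i^2\le\phi(t_{i-1})d_{i-1}^2$, as well as $d_i\le\E[g-t_i\,|\,g\ge t_i]\le1$ for $g\sim\cl N(0,1)$. Thus the finite bins have lengths in $[2d_0,2]$, and $d_i\le e\,d_0$ whenever $t_i\le2$. For large $b$ some $t_i$ lies in $[1,2]$, so $1\le2eLd_0$. This proves \eqref{eq:regular} for large $b$. Decreasing $c_0$ covers the other values.
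\end{proof}

From now on $N,M,r$ and $\cl Q$ depend on $K$, and $\cl Q$ stays in a regular family. We assume that $K\to\infty$ and $N/K\to\infty$, and that for some scale $h=o(M)$,
\begin{equation}
\label{eq:regime}
\frac rh\to\rho,\qquad\frac{K\log(N/K)}h\to\alpha,\qquad\frac{K\log(\kappa M/K)}h\to\beta,
\end{equation}
where the limits are finite and $\rho+\alpha>0$. The numbers $\alpha$ and $\beta$ measure the entropy of the supports and of the amplitudes. One may take $h=r+K\log(N/K)$. Then \eqref{eq:regime} holds along subsequences whenever $\kappa M/K$ is bounded by a power of $N/K$.

The symbol $\delta$ now denotes the length scale $\delta:=h/(\kappa M)$. The assumptions imply
\begin{equation}
\label{eq:scales}
K=o(h),\qquad K\log(h/K)=o(h),\qquad L\delta\to0,\qquad K\log(1/\delta)=\beta h+o(h).
\end{equation}

\section{Exact Proximity Law}
\label{sec:law}

We first explain the origin of the definitions below. Up to second order terms, two nearby vectors of $\Sigma_K^*$ can be written as
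$$
\bs a=\bs c+\delta(\sigma_0\bs w+\sigma_1\bs u),\qquad\bs b=\bs c+\delta\sigma_2\bs v,
$$
with $\bs c,\bs w,\bs u,\bs v$ orthonormal. The vectors $\bs c,\bs w$ live on the common support, of size $xK$, and $\bs u,\bs v$ live on the two remaining parts of the supports. A row is described by four numbers: the offset $\delta t$ of $\scp{\bs g}{\bs c}$ from the nearest threshold, and its projections $w,u,v$ on $\bs w,\bs u,\bs v$. By choosing the pair, one can distort the empirical distribution of these numbers by a density $f$. However, a distortion visible in some of the variables must be paid for by the choice of the corresponding vectors alone.

Accordingly, equip $\R^4$ with the measure $\mu=\sqrt{\pi/2}\;\ud t\,\gamma(\ud w)\gamma(\ud u)\gamma(\ud v)$. For $\bs\sigma=(\sigma_0,\sigma_1,\sigma_2)\in\R_+^3$, set
$$
X=t+\sigma_0w+\sigma_1u,\qquad Y=t+\sigma_2v,\qquad E_{\bs\sigma}=\{XY<0\}.
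$$
Integrating in $t$ first gives $\mu(E_{\bs\sigma})=\|\bs\sigma\|$. For a measurable $f\ge0$ on $\R^4$, let $I(f)=\int J(f)\,\ud\mu$. Let
$$
f_0(t,w),\qquad f_1(t,w,u),\qquad f_2(t,w,v),\qquad f_3=f
$$
be the Gaussian averages of $f$ over the omitted variables. The corresponding entropy budgets are
$$
H_0(x)=x(\alpha+\beta),\quad H_1(x)=H_2(x)=H_0(x)+(1-x)\alpha,\quad H_3(x)=H_0(x)+2(1-x)\alpha .
$$
A triple $(\bs\sigma,x,f)$ with $x\in[0,1]$ is \emph{admissible} if
\begin{equation}
\label{eq:adm}
\int_{E_{\bs\sigma}}f\,\ud\mu\le\rho\qquad\text{and}\qquad I(f_k)\le H_k(x)\quad(k=0,1,2,3).
\end{equation}
These constraints are convex in $f$. Finally, we define
$$
\Lambda(\rho,\alpha,\beta):=\sup\{\|\bs\sigma\|:\ (\bs\sigma,x,f)\text{ is admissible}\}.
$$

\begin{theorem}
\label{thm:main}
Let $\bs\Phi\sim\cl N^{M\times N}(0,1)$ and let $\cl Q$ belong to a regular family. Assume that $K\to\infty$, $N/K\to\infty$, and that \eqref{eq:regime} holds with $h=o(M)$ and $\rho+\alpha>0$. Then
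$$
\frac{\kappa M}{h}\,D_r\ \longrightarrow\ \Lambda(\rho,\alpha,\beta)\qquad\text{in probability.}
$$
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}. Both use the preliminaries of Appendix~\ref{app:local}.

\section{Proximity Law Analysis}
\label{sec:analysis}

There are two natural guesses for $\Lambda$. Counting the pairs that have a common support suggests $\Lambda_0(\rho,\alpha+\beta)$. Counting all nearby pairs suggests $\Lambda_0(\rho,\max_xH_3(x))$. The guesses agree when $\beta\ge\alpha$. Otherwise both are wrong.

\begin{proposition}
\label{prop:phases}
The function $\Lambda$ has the following properties.
\begin{enumerate}
\item[(i)] If $\beta\ge\alpha$, then $\Lambda(\rho,\alpha,\beta)=\Lambda_0(\rho,\alpha+\beta)$.
\item[(ii)] If $\beta<\alpha$, then $\Lambda_0(\rho,\alpha+\beta)<\Lambda(\rho,\alpha,\beta)<\Lambda_0(\rho,2\alpha)$.
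\item[(iii)] For all $\beta\ge0$, $\Lambda(0,1,\beta)\ge1+1/\sqrt2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\lambda=\|\bs\sigma\|\ge\rho$ with $\lambda>0$, put $f^{\bs\sigma}=1-(1-\rho/\lambda)\chi_{E_{\bs\sigma}}$. By Jensen's inequality, this is the unique minimizer of $I$ under the first constraint in \eqref{eq:adm}, and $I(f^{\bs\sigma})=\lambda J(\rho/\lambda)$. As $H_3(x)=2\alpha+x(\beta-\alpha)$, we obtain $\Lambda\le\Lambda_0(\rho,\alpha+\max(\alpha,\beta))$. Conversely, all four budgets equal $\alpha+\beta$ at $x=1$, and $I(f_k)\le I(f)$. Hence $(\bs\sigma,1,f^{\bs\sigma})$ is admissible for $\lambda=\Lambda_0(\rho,\alpha+\beta)$. This proves (i).

Let $\beta<\alpha$, $\lambda=\Lambda_0(\rho,\alpha+\beta)>\rho$ and $\bs\sigma=(0,\lambda,\lambda)/\sqrt2$. Then $f^{\bs\sigma}$ depends on both $u$ and $v$, so $I(f_k^{\bs\sigma})<\alpha+\beta$ for $k\le2$. For $x$ slightly below 1, all four entropy constraints are therefore strict. Rescaling $t$ gives $I(f^{\bs\sigma}_k)=\lambda\int J(1-(1-\rho/\lambda)p_k)\,\ud\mu$, where $p_k=(\chi_{E_{\bs\sigma/\lambda}})_k$. This is continuous in $\lambda$, because $J(1-p)\le p$ on $[0,1]$. So $\lambda$ can be increased, which proves the first inequality in (ii).

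The supremum defining $\Lambda$ is attained (Appendix~\ref{app:local}). If it were equal to $\Lambda_0(\rho,2\alpha)$, a maximizer would satisfy $2\alpha\le I(f)\le H_3(x)$. This forces $x=0$ and $f=f^{\bs\sigma}$. But then $I(f_0)>0=H_0(0)$, a contradiction.

For (iii), it suffices to treat $\beta=0$. Take $\lambda=1+1/\sqrt2$ and $\bs\sigma=(0,\lambda,\lambda)/\sqrt2$. Given $t$, the variables $X$ and $Y$ are independent with the same law, so $p:=(\chi_{E_{\bs\sigma}})_0\le1/2$. Let $f=(1-\chi_{E_{\bs\sigma}})/\sqrt{1-p}$. Then $f_0=\sqrt{1-p}$, and the average of $J(f)$ over $u,v$ is $1-f_0-f_0\log f_0$. By convexity of $1-\sqrt{1-p}$ on $[0,1/2]$,
$$
I(f)+I(f_0)=2\int(1-\sqrt{1-p})\,\ud\mu\le2(2-\sqrt2)\int p\,\ud\mu=2 .
$$
Choose $x=I(f_0)\le1$. The constraints for $k=0$ and $k=3$ hold. Since conditional mutual information is non-negative, $I(f_1)+I(f_2)\le I(f_0)+I(f)\le2$. By symmetry $I(f_1)=I(f_2)\le1$, so the triple is admissible.
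\end{proof}

\begin{corollary}
\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, the following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\beta\ge\alpha$, in particular if $\cl Q=\cl Q_b$ and $2^bM\ge N$, then
$$
\frac{\kappa M\,D_r}{\Lambda_0\big(r,K\log(\kappa MN/K^2)\big)}\to1 .
$$
\item[(ii)] If $\cl Q=\sign$, $M\le N$, $h=K\log(N/K)$ and $\rho=0$, then
$$
\frac{M\,D_r}{K\log(N/K)}\to\pi\Lambda(0,1,\beta)\in\big[(1+\tfrac1{\sqrt2})\pi,\ 2\pi\big],
$$
and the limit equals $2\pi$ only for $\beta=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Propositions~\ref{prop:lloyd} and~\ref{prop:phases}, using that $\Lambda_0$ is continuous and homogeneous of degree one.
\end{proof}

We note three consequences. First, when $r$ dominates both entropies, $D_r\sim r/(\kappa M)$. Each inconsistency then costs $\pi/M$ at 1 bit and $2\pi\,2^{-b}/M$ at high resolution. Second, in case (i) with $r=0$ and $b\to\infty$, we have $D_0\sim2\pi\,2^{-b}\frac KM\log(2^bMN/K^2)$. Third, the limit in (ii) exceeds $5.36$, so the prefactor in \eqref{eq:old} is too small even for $\eta=1/2$. Indeed, for $N=2^K$ and $M=K^3$, that condition would give $D_0\le5K\log(N)/M$ for large $K$.

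\section{Conclusion}

We have obtained the exact first-order size of the largest distance between almost consistent sparse vectors, in one formula valid from 1 bit to high resolution. For $\beta<\alpha$ the constant is characterized by \eqref{eq:adm}, and we do not have a closed form for it. Theorem~\ref{thm:main} does not cover bounded $K$, bounded $N/K$, $r$ proportional to $M$, or the case $\rho=\alpha=0$. Proposition~\ref{prop:finite} has no such asymptotic restriction, but it is only an upper bound at 1 bit. We make no claim about the convergence of QIHT.

\appendix

\section{Local description of the measurements}
\label{app:local}

A \emph{frame} is an orthonormal family $F=(\bs c,\bs w,\bs u,\bs v)$ in $\R^N$. Let $\tau$ be the threshold nearest to $\scp{\bs g}{\bs c}$. The \emph{mark} of the row $\bs g$ is
$$
\xi_F(\bs g)=(t,w,u,v):=\big((\scp{\bs g}{\bs c}-\tau)/\delta,\ \scp{\bs g}{\bs w},\ \scp{\bs g}{\bs u},\ \scp{\bs g}{\bs v}\big).
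$$
The density of $t$ is at most $\delta\sum_j\phi(\tau_j+\delta t)$, with equality when $\delta|t|<c_0/(2L)$. Moreover $\delta\sum_j\phi(\tau_j)=\sqrt{\pi/2}\,h/M$. Since $\phi$ is bounded and Lipschitz, \eqref{eq:regular} and \eqref{eq:scales} show that the law of the mark is
\begin{equation}
\label{eq:marklaw}
\tfrac hM\,\omega(t)\,\mu,\qquad\text{with }0\le\omega\le1/c_0\text{ and }\omega\to1\text{ pointwise.}
\end{equation}
This law does not depend on $F$. In particular, $\frac Mh\E\,\varphi(\xi_F(\bs g))\to\int\varphi\,\ud\mu$ for every $\varphi\in L^1(\mu)$.

Given a fixed $\bs\sigma$ and normalizing factors $\theta,\theta'=1+O(\delta^2)$, set
\begin{equation}
\label{eq:pair}
\bs a_F=\theta\,(\bs c+\delta\sigma_0\bs w+\delta\sigma_1\bs u),\qquad\bs b_F=\theta'(\bs c+\delta\sigma_2\bs v).
\end{equation}
As $\delta|\tau|\le L\delta/c_0\to0$, we have $\scp{\bs g}{\bs a_F}=\tau+\delta X'$ and $\scp{\bs g}{\bs b_F}=\tau+\delta Y'$, where, uniformly in $\bs g$,
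\begin{equation}
\label{eq:expansion}
|X'-X|\le o(1)(1+|X|),\qquad|Y'-Y|\le o(1)(1+|Y|).
\end{equation}

We also need a compactness statement. View $\mu$ as a measure on $\Omega=\R\times[-\infty,\infty]^3$. A \emph{test function of type $k$} is a continuous, compactly supported function on $\Omega$ that depends only on the variables of $f_k$. Fix a sequence $\cl D_k$ of such functions, containing $(n-|t|)_+$ for all integers $n\geq 1$, such that every test function of type $k$ is a uniform limit of members of $\cl D_k$ supported in a common compact set.

\begin{lemma}
\label{lem:closure}
Let $\bs\sigma\in\R^3_+$ and $x\in[0,1]$. Let $\nu_n$ be Radon measures on $\Omega$ such that $\limsup_n\nu_n(\cl K)\le\rho$ for every compact $\cl K\subset E_{\bs\sigma}$, and
\begin{equation}
\label{eq:dual}
\limsup_n\int\varphi\,\ud\nu_n\le\int(e^\varphi-1)\,\ud\mu+H_k(x)\qquad(0\le k\le3,\ \varphi\in\cl D_k).
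\end{equation}
Then $(\bs\sigma,x,f)$ is admissible for some $f$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, the $\nu_n$ are bounded on each compact set. A subsequence therefore converges vaguely to a measure $\nu$. By density, $\nu$ satisfies the inequality in \eqref{eq:dual} for all test functions. Recall the variational formula for entropy: the supremum of $\int\varphi\,\ud\nu-\int(e^\varphi-1)\,\ud\mu$ over continuous compactly supported $\varphi$ equals $\int J(\ud\nu/\ud\mu)\,\ud\mu$ if $\nu\ll\mu$, and is infinite otherwise. Applied to $\nu$ and to its marginals, it gives $\nu=f\mu$ with $I(f_k)\le H_k(x)$. Finally, $\int\varphi\,\ud\nu\le\rho$ for every continuous $0\le\varphi\le1$ with compact support in the open set $E_{\bs\sigma}$. Hence $\nu(E_{\bs\sigma})\le\rho$.
\end{proof}

It follows that $\Lambda$ is attained. It is finite by the first paragraph of the proof of Proposition~\ref{prop:phases}, so there is a maximizing sequence with $(\bs\sigma_n,x_n)\to(\bs\sigma,x)$. Its densities define measures satisfying \eqref{eq:dual}, because $\varphi y\le e^\varphi-1+J(y)$. Every compact subset of $E_{\bs\sigma}$ lies in $E_{\bs\sigma_n}$ for large $n$, so the lemma applies.

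\section{Proximity of almost consistent sparse vectors}
\label{app:upper}

We prove that $D_r\le\lambda\delta$ w.h.p.\ for every $\lambda>\Lambda$.

\paragraph*{Step 1: a rough bound.} Let $p(\bs a,\bs b)$ be the probability that one row puts $\bs a$ and $\bs b$ in different bins. Consider the class of these events for $\bs a,\bs b\in\Sigma^*_K$. On a fixed support, the quantized values of $2M$ rows are determined by the signs of $2ML$ affine functions of $K$ variables. The growth function $\Pi$ of the class thus satisfies
$$
\log\Pi(2M)\le2K\log(eN/K)+2K\log(2eML/K)=O(h).
$$
The relative Vapnik-Chervonenkis inequality \cite[Theorem 5.1]{BBL} states that, with probability at least $1-\eta$, all pairs satisfy $Mp-d\le2\sqrt{Mp\,\log(4\Pi(2M)/\eta)}$. Take $\eta=e^{-h}$. Then, for some constant $C_1$, w.h.p.\ $d(\bs a,\bs b)\le r$ implies $p(\bs a,\bs b)\le C_1h/M$.

The probability $p$ depends only on $\varrho=\scp{\bs a}{\bs b}$. Expanding the indicators of the bins in Hermite polynomials shows that $1-p$ is a power series in $\varrho$ with non-negative coefficients. So $p$ is non-increasing on $[0,1]$. By \eqref{eq:regular}, some threshold $\tau$ satisfies $e^{-\tau^2/2}\ge c_0$. For $\varrho\le0$, Slepian's inequality gives $p\ge\gamma(-\infty,\tau)\,\gamma(\tau,\infty)$, which is bounded away from zero.

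Finally, consider the unit vectors \eqref{eq:pair} with $\bs\sigma=(2C_1,0,0)$. Their distance is at most $2C_1\delta$. By \eqref{eq:marklaw}, \eqref{eq:expansion} and Fatou's lemma, they satisfy $\liminf Mp/h\ge\mu(E_{\bs\sigma})=2C_1$. It follows that $D_r\le2C_1\delta$ w.h.p.

\paragraph*{Step 2: discretization.} Let $\bs a,\bs b\in\Sigma_K^*$ with $\|\bs a-\bs b\|\le2C_1\delta$. Enlarge both supports to size $K$, and let $j$ be the size of their intersection. Add two unused coordinates to the intersection, and one to each of the two differences. We obtain disjoint sets $S,U,V$ with $|S|=j+2$ and $|U|=|V|=K-j+1$. Writing $\bs a_S$ for the restriction of $\bs a$ to $S$, extended by zero, we have $\bs a=\bs a_S+\bs a_U$ and $\bs b=\bs b_S+\bs b_V$. Define a frame and a vector $\bs\sigma\in\R_+^3$ by
$$
\bs c=\bs b_S/\|\bs b_S\|,\qquad\delta\sigma_0\bs w=\bs a_S-\scp{\bs a}{\bs c}\bs c,\qquad\delta\sigma_1\bs u=\bs a_U,\qquad\delta\sigma_2\bs v=\bs b_V .
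$$
If a coefficient vanishes, complete the frame arbitrarily on the corresponding set. Both $\|\bs b_S\|$ and $\scp{\bs a}{\bs c}$ are $1-O(\delta^2)$. Hence $\|\bs a-\bs b\|=\delta\|\bs\sigma\|+O(\delta^2)$.

Put $\varepsilon=K/h$. Replace $\bs c$ by a point of an $\varepsilon\delta$-net of the unit sphere of $\R^S$. Replace $\bs w$ by a point of an $\varepsilon$-net of the unit vectors of $\R^S$ orthogonal to the new $\bs c$. Replace $\bs u$ and $\bs v$ by points of $\varepsilon$-nets of the unit spheres of $\R^U$ and $\R^V$. The resulting frame $F$ belongs to a deterministic finite family $\cl F_j$. With $\theta=\theta'=1$ in \eqref{eq:pair}, the errors $\bs a-\bs a_F$ and $\bs b-\bs b_F$ are $(K+3)$-sparse and have norm $O((\varepsilon+\delta)\delta)$.

There are at most $\binom N{j+2}(9/(\varepsilon^2\delta))^{j+2}$ choices of $(\bs c,\bs w)$, and at most $\binom N{K-j+1}(3/\varepsilon)^{K-j+1}$ choices of each of $\bs u$ and $\bs v$. Let $n_{k,j}$ count the choices of those vectors of $F\in\cl F_j$ on which a test function of type $k$ depends. By \eqref{eq:scales}, uniformly in $j$,
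\begin{equation}
\label{eq:count}
\log n_{k,j}\le h\,H_k(j/K)+o(h).
\end{equation}

\paragraph*{Step 3: two likely events.} The exponential Markov inequality and a union bound show that, with probability at least $1-4K(K+1)e^{-K}$,
\begin{equation}
\label{eq:chernoff}
\sum_i\varphi(\xi_F(\bs g_i))\le M\,\E\big[e^{\varphi(\xi_F(\bs g))}-1\big]+\log n_{k,j}+K
\end{equation}
for all $k$ and $j$, all $F\in\cl F_j$, and the first $K$ members $\varphi$ of $\cl D_k$.

An $n\times n'$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt{n'}+y$ with probability at least $1-e^{-y^2/2}$ \cite{DS}. By a union bound, w.h.p.\ all $\lceil h\rceil\times(K+3)$ submatrices of $\bs\Phi$ have squared norm $O(h\log(M/h))$. Since $M/h\le1/(c_0\delta)$, \eqref{eq:scales} gives $(\varepsilon+\delta)^2\log(M/h)\to0$. For each error vector $\bs e$ of Step 2, the $\lceil h\rceil$ largest values of $\scp{\bs g_i}{\bs e}^2$ then have sum $o(h\delta^2)$. Consequently, for every fixed $y>0$,
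\begin{equation}
\label{eq:few}
\#\{i:|\scp{\bs g_i}{\bs e}|>y\delta\}=o(h).
\end{equation}

\paragraph*{Step 4: passing to the limit.} Suppose that $\Pb[D_r>\lambda\delta]$ does not tend to zero. Along a subsequence, we can choose a matrix satisfying the conclusions of Steps 1 and 3, and a pair with $d(\bs a,\bs b)\le r$ and $\|\bs a-\bs b\|>\lambda\delta$. Step 2 provides $j$, $F$ and a vector $\bs\sigma_K$. Along a further subsequence, $j/K\to x$ and $\bs\sigma_K\to\bs\sigma$ with $\|\bs\sigma\|\ge\lambda$.

Let $\nu_K$ put mass $1/h$ on each mark $\xi_F(\bs g_i)$. By \eqref{eq:marklaw}, \eqref{eq:count} and \eqref{eq:chernoff}, these measures satisfy \eqref{eq:dual}. Let $\cl K\subset E_{\bs\sigma}$ be compact. There is a $y>0$ such that, for large $K$ and every row with mark in $\cl K$, the projections of $\bs a_F$ and $\bs b_F$ lie on opposite sides of a threshold, at distance at least $2y\delta$ from it. By \eqref{eq:few}, all but $o(h)$ of these rows are counted in $d(\bs a,\bs b)$. Thus $\limsup\nu_K(\cl K)\le\rho$. Lemma~\ref{lem:closure} gives $\|\bs\sigma\|\le\Lambda<\lambda$, a contradiction.\qed

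\section{Existence of distant almost consistent sparse vectors}
\label{app:lower}

The main construction leaves an uncertainty of $o(h)$ on the number of inconsistencies. This matters when $\rho=0$, so we begin with a lemma that removes them. The \emph{margin} of $z\in\R$ in an interval $\cl R\ne\R$ with endpoints $\tau<\tau'$, one of which may be infinite, is $\mar(z,\cl R)=\min(z-\tau,\tau'-z)$. Let
$$
\psi(y)=y^{-2}\ \ (y\ge1),\qquad\psi(y)=(2-y)^2\ \ (y\le1).
$$
The function $\psi$ is decreasing. Both $\sqrt\psi$ and $\mar(\cdot,\cl R)$ are 1-Lipschitz.

\begin{lemma}
\label{lem:repair}
There is an absolute constant $c_1>0$ with the following property. Let $n$ be a power of two, $s>0$ and $\bs z\in\R^M$. Let $\cl R_1,\dots,\cl R_M$ be intervals of length at least $4s$, and assume that
$$
\Psi_s(\bs z):=\sum_i\psi\big(\mar(z_i,\cl R_i)/s\big)\le c_1n\log m .
$$
Let $\bs G\sim\cl N^{M\times2nm}(0,1)$. With probability tending to 1 as $m\to\infty$, uniformly in the other data, there is a vector $\bs e$ with $\|\bs e\|_0<2n$ and $\|\bs e\|^2=s^2\sum_{l=0}^{\log_2n}16^{-l}$ such that $(\bs z+\bs G\bs e)_i$ is interior to $\cl R_i$ for all $i$.
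\end{lemma}

\begin{proof}
Write $\Delta_i=\mar(z_i,\cl R_i)/s$, and consider the box
$$
A=\{\bs y\in\R^M:\ \mar(z_i+sy_i,\cl R_i)\ge\tfrac s2\max(\Delta_i,1)\ \text{for all }i\}.
$$
If $\Delta_i\ge1$, its $i$th side contains $[-\Delta_i/2,\Delta_i/2]$. Otherwise it contains an interval of length one on which $|y_i|\le2-\Delta_i$. In both cases the side has Gaussian measure at least $e^{-C\psi(\Delta_i)}$, with $C$ absolute. For $c_1=1/(2C)$ we get $\gamma(A)\ge m^{-n/2}$.

If $n=1$, one of the first $m$ columns of $\bs G$ lies in $A$ with probability at least $1-e^{-\sqrt m}$, and we are done.

Let $n\ge2$. Take $n$ blocks of $m$ columns, and consider the $m^n$ unit vectors $\bs u$ having one entry $n^{-1/2}$ in each block. If $\bs u,\bs u'$ agree in $j$ blocks, then $\bs G\bs u$ and $\bs G\bs u'$ have correlation $j/n$. By Gaussian hypercontractivity \cite[Chapter 11]{OD}, both lie in $A$ with probability at most
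$$
\gamma(A)^{2/(1+j/n)}\le\gamma(A)^{2-2j/n}\le\gamma(A)^2m^j .
$$
The proportion of such pairs is at most $\binom njm^{-j}$. By the second moment method, some $\bs G\bs u$ lies in $A$ with probability at least $2^{-n}$.

The function $\min_{\bs u}{\rm dist}(\bs G\bs u,A)$ is 1-Lipschitz in $\bs G$. By Gaussian concentration, its mean is at most $\sqrt{2n\log2}$. For large $m$, it is therefore at most $3\sqrt n(\log m)^{1/4}$, except with probability $e^{-n\sqrt{\log m}}$. Every $\bs y\in A$ satisfies $\Psi_{s/4}(\bs z+s\bs y)\le\Psi_s(\bs z)/4$. For the minimizing $\bs u$, the Lipschitz properties then give
$$
\Psi_{s/4}(\bs z+s\bs G\bs u)^{1/2}\le\tfrac12(c_1n\log m)^{1/2}+12\sqrt n(\log m)^{1/4}\le(c_1\tfrac n2\log m)^{1/2}
$$
once $m$ exceeds an absolute constant. The hypothesis now holds for $(\bs z+s\bs G\bs u,\,n/2,\,s/4)$, and we repeat the argument with unused columns. In total, $2n-1$ blocks are used, and the failure probability is at most $e^{-\sqrt m}+\sum_{n\ge2}e^{-n\sqrt{\log m}}$.
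\end{proof}

We now prove the lower bound of Theorem~\ref{thm:main}. Fix an admissible triple and $0<\epsilon<1$. Replace $\bs\sigma$ by $(1-\epsilon)\bs\sigma$ and $f(t,\cdot)$ by $f(t/(1-\epsilon),\cdot)$. The new triple satisfies
\begin{equation}
\label{eq:slack}
\int_{E_{\bs\sigma}}f\,\ud\mu\le(1-\epsilon)\rho,\qquad I(f_k)\le(1-\epsilon)H_k(x).
\end{equation}
It suffices to show that $D_r\ge(\|\bs\sigma\|-o(1))\delta$ w.h.p.

\paragraph*{Step 1: a family of frames.} Put
$$
m=\lfloor N/(4K)\rfloor,\qquad K_0=\lfloor(1-\epsilon)xK\rfloor+1,\qquad K_1=\lfloor(1-\epsilon)(1-x)K\rfloor+1,
$$
and let $K_2$ be a power of two in $[\epsilon K/8,\epsilon K/4]$. Outside the coordinates 1 and 2, reserve $K_0+2K_1+4K_2$ disjoint blocks of size $m$. Let $R=\min(\delta^{-1/2},h/K)$, which tends to infinity, and let $q=\lceil1/(R^2\delta)\rceil\le2/(R^2\delta)$.

Consider the $(mq)^{K_0}$ vectors $\bs y$ with one non-zero entry in each of the first $K_0$ blocks, taken from $\{1,\dots,q\}/(q\sqrt{K_0})$. A greedy selection keeps at least $2^{-K_0}(mq)^{K_0(1-R^{-2})}$ of them, any two of which differ in at least $K_0/R^2$ blocks. Their mutual distances are at least $1/(Rq)\ge R\delta/2$. Complete each selected $\bs y$ to a unit vector by putting $\sqrt{1-\|\bs y\|^2}$ in coordinate 1. Call $\cl C$ the resulting set.

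Let $\cl F$ be the family of the following frames. The vector $\bs c$ belongs to $\cl C$, and $\bs w$ is the second canonical vector. The vector $\bs u$ has one entry $K_1^{-1/2}$ in each of the next $K_1$ blocks, and $\bs v$ has the same form on $K_1$ further blocks. By \eqref{eq:scales},
\begin{equation}
\label{eq:size}
\log|\cl C|\ge(1-\epsilon)H_0(x)h-o(h),\qquad K_1\log m=(1-\epsilon)(1-x)\alpha h+o(h).
\end{equation}

\paragraph*{Step 2: a cost for each row.} If $\rho>0$, normalize the vectors \eqref{eq:pair} to unit norm. Let $\ell_F(\bs g)$ be 1 if $\bs g$ puts $\bs a_F$ and $\bs b_F$ in different bins, and 0 otherwise. Put $\ell=\chi_{E_{\bs\sigma}}$.

If $\rho=0$, let $s\in(0,1)$ be a constant, to be chosen in Step 5. Normalize the vectors \eqref{eq:pair} to have squared norm $1-s^2\delta^2\sum_{l=0}^{\log_2K_2}16^{-l}$. With $\cl R$ the bin of $\scp{\bs g}{\bs b_F}$, put
$$
\ell_F(\bs g)=\psi\Big(\frac{\mar(\scp{\bs g}{\bs a_F},\cl R)}{s\delta}\Big)+\psi\Big(\frac{\mar(\scp{\bs g}{\bs b_F},\cl R)}{s\delta}\Big),\qquad
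\ell=\psi\Big(\frac{X\sign Y}s\Big)+\psi\Big(\frac{|Y|}s\Big).
$$

In both cases, $\ell_F$ is a function of the mark and of the nearest threshold. At each mark with $XY\ne0$, it converges to $\ell$, uniformly in the threshold. This follows from \eqref{eq:expansion}, since the bins are much longer than $\delta$.

To dominate $\ell_F$, let $\zeta=1+2\|\bs\sigma\|\,\|(w,u,v)\|$. For large $K$, both $|X'-t|$ and $|Y'-t|$ are at most $\zeta+|t|/4$. If $|t|\ge4\zeta$, both projections lie in the bin of $\scp{\bs g}{\bs c}$, with margin at least $\delta|t|/2$. Otherwise $|X'-Y'|\le4\zeta$, and both margins are at least $-4\zeta\delta$. Hence $\ell_F$ and $\ell$ are bounded by a constant multiple of $\zeta^4/(\zeta^2+t^2)$, which belongs to $L^1(\mu)\cap L^2(\mu)$. By \eqref{eq:marklaw}, for every bounded measurable $\tilde f$,
\begin{equation}
\label{eq:cost}
\tfrac Mh\,\E[\ell_F(\bs g)\tilde f(\xi_F(\bs g))]\to\int\ell\tilde f\,\ud\mu,\qquad M\,\E\,\ell_F(\bs g)^2\le C_2h,
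\end{equation}
where $C_2$ does not depend on $\tilde f$.

The number $\ell^*:=\int\ell f\,\ud\mu$ is finite. Indeed, $f\le J(f)+2$, and $\ell\le8$ almost everywhere on $\{f>0\}$, because $f$ vanishes on $E_{\bs\sigma}$ when $\rho=0$. In Steps 3 and 4 we show that, for every fixed $y>0$,
\begin{equation}
\label{eq:goal}
Z:=\min_{F\in\cl F}\sum_i\ell_F(\bs g_i)\le(\ell^*+y)h\qquad\text{w.h.p.}
\end{equation}

\paragraph*{Step 3: a truncated second moment.} Fix $\epsilon'>0$. There are a constant $T\geq 1$ and a function $\tilde f$ with values in $[1/T,T]$, equal to 1 for $|t|>T$, such that
$$
I(\tilde f_k)\le I(f_k)+\epsilon'\quad(0\le k\le3),\qquad\int\ell\tilde f\,\ud\mu\le\ell^*+\epsilon' .
$$
To see this, first set $f$ to 1 outside a large strip in $t$, which increases no $I(f_k)$. Then clip its values to a large interval $[1/T,T]$. The clipped function is at most $f+1$ and the strip has finite measure, so dominated convergence applies to all five integrals.

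Let $z=\E\tilde f(\xi_F(\bs g))=1+O(h/M)$ and $W_F=\prod_i(\tilde f(\xi_F(\bs g_i))/z)$. Let $\Pb_F$ be the law with density $W_F$. Under $\Pb_F$ the rows are still independent and identically distributed.

Let $\cl S$ be a subset of the $2K_1$ blocks of $\bs u$ and $\bs v$. Let $p_{\cl S}(\bs g)$ be the conditional expectation of $\tilde f(\xi_F(\bs g))/z$ given $t$, $w$, and the entries of $\bs g$ that $F$ selects in the blocks of $\cl S$. Put $W_{F,\cl S}=\prod_ip_{\cl S}(\bs g_i)$. By symmetry, the relative entropy $\E[p_{\cl S}\log p_{\cl S}]$ is a function $\Gamma(j_1,j_2)$ of the numbers of blocks of $\bs u$ and of $\bs v$ in $\cl S$.

The function $\Gamma$ is convex in each variable, by the argument of Han's inequality. Indeed, by the chain rule, an increment of $\Gamma$ is the relative entropy under $\Pb_F$ of one new entry with respect to $\cl N(0,1)$, conditionally on the variables already revealed. It can only grow when more variables are revealed.

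At the four corners of $[0,K_1]^2$ we have $p_{\cl S}=\tilde f_k/z$ for $k=0,1,2,3$, so that
$$
M\Gamma=\tfrac Mz\big(\E J(\tilde f_k(\xi_F(\bs g)))-J(z)\big)\le h\,I(\tilde f_k)+o(h).
$$
By \eqref{eq:slack} and \eqref{eq:size}, the inequality
\begin{equation}
\label{eq:han}
M\,\Gamma(j_1,j_2)\le\log\big(|\cl C|\,m^{j_1+j_2}\big)+2\epsilon'h
\end{equation}
holds at the corners for large $K$. Its right side is affine, so it holds for all $(j_1,j_2)$.

Let $G_F$ be the event that
$$
\sum_i\ell_F(\bs g_i)\le(\ell^*+2\epsilon')h\qquad\text{and}\qquad W_{F,\cl S}\le B_{\cl S}:=|\cl C|\,m^{|\cl S|}e^{3\epsilon'h}\ \text{ for all }\cl S .
$$
Under $\Pb_F$, the first condition holds w.h.p.\ by \eqref{eq:cost} and Chebyshev's inequality. The variables $\log p_{\cl S}(\bs g_i)$ have mean $\Gamma$ and are uniformly bounded. They equal $-\log z$ outside an event of probability $O(h/M)$, so their sum has variance $O(h)$. By \eqref{eq:han} and Bernstein's inequality, each bound on $W_{F,\cl S}$ fails with probability at most $e^{-ch}$, where $c>0$ does not depend on $\cl S$ or $K$. There are $4^{K_1}=e^{o(h)}$ sets $\cl S$. Hence $\Pb_F[G_F]\to1$ uniformly in $F$, and
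$$
W:=|\cl F|^{-1}\sum_FW_F\,\chi_{G_F}\qquad\text{satisfies}\qquad\E W\to1 .
$$

To bound $\E W^2$, suppose first that $F$ and $F'$ have the same $\bs c$ and agree exactly on the blocks of $\cl S$. Given their shared variables, $W_F$ and $W_{F'}$ are independent, and both have conditional mean $W_{F,\cl S}$. Therefore
$$
\E[W_FW_{F'}\chi_{G_F}]\le\E\big[W_{F,\cl S}^2\,\chi_{\{W_{F,\cl S}\le B_{\cl S}\}}\big]\le B_{\cl S}.
$$
The proportion of these pairs is at most $|\cl C|^{-1}m^{-|\cl S|}$. Summing over $\cl S$, they contribute at most $4^{K_1}e^{3\epsilon'h}$.

Suppose next that $\bs c\ne\bs c'$. These vectors have non-negative entries and are at distance at least $R\delta/2$. Given $\scp{\bs g}{\bs c}$, the variable $\scp{\bs g}{\bs c'}$ is thus Gaussian with standard deviation at least $R\delta/3$. Its density is unimodal, so its sum over any $c_0/L$-separated set is at most $3/(R\delta)+L/c_0$. Denoting by $t,t'$ the first coordinates of the two marks, we get
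$$
\Pb[|t|\le T,\ |t'|\le T]\le\Pb[|t|\le T]\cdot2T\big(3/R+L\delta/c_0\big)=o(h/M).
$$
Now $\tilde f-1$ is bounded and vanishes for $|t|>T$. Hence $\E[\tilde f(\xi_F(\bs g))\tilde f(\xi_{F'}(\bs g))]\le z^2+o(h/M)$, and $\E[W_FW_{F'}]\le e^{o(h)}$ uniformly over such pairs.

Altogether, $\E W^2\le e^{3\epsilon'h+o(h)}$. By the Cauchy-Schwarz inequality, for large $K$,
\begin{equation}
\label{eq:weak}
\Pb[Z\le(\ell^*+2\epsilon')h]\ge\Pb[W>0]\ge e^{-4\epsilon'h}.
\end{equation}

\paragraph*{Step 4: concentration.} Let $Z^{(i)}$ be the value of $Z$ after $\bs g_i$ is replaced by an independent copy $\bs g_i'$. We use the following facts \cite{BLM}: if $\sum_i\E[(Z^{(i)}-Z)_+^2\,|\,\bs\Phi]\le V$ almost surely, then ${\rm Var}\,Z\le V$ and $\Pb[Z\le\E Z-y]\le e^{-y^2/(4V)}$ for all $y>0$.

If $F$ attains the minimum in $Z$, then $Z^{(i)}-Z\le\ell_F(\bs g'_i)$. By \eqref{eq:cost}, we can take $V=C_2h$. Comparing the tail bound with \eqref{eq:weak} yields
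$$
\E Z\le\big(\ell^*+2\epsilon'+4\sqrt{C_2\epsilon'}\big)h
$$
for large $K$. Neither $Z$ nor $C_2$ depends on $\epsilon'$, so $\limsup\E Z/h\le\ell^*$. Since ${\rm Var}\,Z=O(h)$, \eqref{eq:goal} follows.

\paragraph*{Step 5: the pair.} Let $F$ attain the minimum in $Z$. By \eqref{eq:pair}, $\|\bs a_F-\bs b_F\|=\delta\|\bs\sigma\|+O(\delta^2)$. Each of the two vectors has at most $K_0+K_1+2$ non-zero entries, and this is at most $K-2K_2$ for large $K$.

If $\rho>0$, then $\ell^*\le(1-\epsilon)\rho$. By \eqref{eq:goal}, w.h.p.\ $d(\bs a_F,\bs b_F)=Z\le r$, as required.

If $\rho=0$, then $\alpha>0$ and $f$ vanishes on $E_{\bs\sigma}$. Outside $E_{\bs\sigma}$, the function $\ell=\psi(|X|/s)+\psi(|Y|/s)$ decreases to zero almost everywhere as $s\downarrow0$. We can therefore fix $s$ so that $\ell^*<c_1\epsilon\alpha/8$. By \eqref{eq:goal}, w.h.p.\ $Z\le c_1K_2\log m$.

Let $\cl R_i$ be the bin of $\scp{\bs g_i}{\bs b_F}$. Its length is at least $c_0/L\ge4s\delta$ for large $K$. The columns in the last $4K_2$ blocks are independent of everything used so far. Apply Lemma~\ref{lem:repair}, with $n=K_2$ and scale $s\delta$, to $\bs\Phi\bs a_F$ on one half of these blocks and to $\bs\Phi\bs b_F$ on the other half. W.h.p.\ we obtain corrections $\bs e,\bs e'$ such that $\bs a=\bs a_F+\bs e$ and $\bs b=\bs b_F+\bs e'$ satisfy $d(\bs a,\bs b)=0$. These vectors are $K$-sparse, and they have unit norm by the normalization in Step 2. The corrections have new and disjoint supports, so $\|\bs a-\bs b\|\ge\|\bs a_F-\bs b_F\|$. This completes the proof of Theorem~\ref{thm:main}.\qed

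\end{document}
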